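# Estimation of a restricted location parameter: simultaneous domination beyond polyhedral cones and spherical symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the estimation, under quadratic loss, of a location vector restricted to a closed convex set $K\subset\mathbb R^p$ when a residual vector of dimension $k\ge1$ is observed. For polyhedral cones of dimension at least three, Fourdrinier, Strawderman and Wells gave estimators that dominate the projection onto $K$ simultaneously for all spherically symmetric errors. We treat all closed convex sets and a class $\mathcal P_\Gamma$ of error laws with finite second moment, indexed by a prescribed number $\Gamma\ge1$. For $\Gamma=1$ this is the spherical class. For suitable larger $\Gamma$ it includes skewed laws, normal laws with unknown covariance of bounded condition number, and independent Laplace or logistic errors. We prove that a single estimator dominates the projection throughout $\mathcal P_\Gamma$, with exactly three exceptions: $K$ is affine of dimension at most two; $K$ is affine and $\Gamma>1$; or $K$ is a half-line and $p=k=1$. If $p\ge3$ and the polyhedral cone has nonempty interior and contains no plane, the construction also dominates the estimators of Fourdrinier, Strawderman and Wells and their positive parts.

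**Keywords** Convex sets · Inadmissibility · Polyhedral cones · Quadratic loss · Residual vector · Robustness · Spherically symmetric distribution

## 1 Introduction

The aim of this paper is twofold. We determine the convex restrictions under which one estimator can dominate constrained least squares for all spherically symmetric errors. We also show that, when the restriction has a relative boundary, such domination does not depend on symmetry.

We observe $(X,U)\in\mathbb R^p\times\mathbb R^k$, where $p,k\ge1$ and the law of the error $Z=(X-\theta,U)$ does not depend on $\theta$. This is the linear model in canonical form. The parameter lies in a known set $K$, and the loss is $\|\delta-\theta\|^2$. For closed convex $K$, the least squares estimator is the projection $P_KX$. We say that $\delta$ *improves on $\delta_0$ over a class $\mathcal P$* of error laws if the following holds for each law in $\mathcal P$ under which $\delta_0$ has finite risk: the risk of $\delta$ is at most that of $\delta_0$ for all $\theta\in K$, and is smaller for some $\theta\in K$.

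Building on the normal theory of Chang (1982) and Sengupta and Sen (1991), Fourdrinier, Strawderman and Wells (2006), hereafter FSW, studied a polyhedral cone $\mathcal C$ with nonempty interior and the estimators

$$
\left(1-\frac{\|U\|^2(\dim\mathcal F-2)_+\,\psi_{\mathcal F}(\|P_{\mathcal C}X\|^2)}{(k+2)\|P_{\mathcal C}X\|^2}\right)P_{\mathcal C}X. \tag{1}
$$

Here $\mathcal F$ is the face whose relative interior contains $P_{\mathcal C}X$, and $\psi_{\mathcal F}$ is absolutely continuous and nondecreasing with values in $[0,2]$. By their Theorem 2, (1) is at least as good as $P_{\mathcal C}X$ under every spherically symmetric law. Using work of Kuriki and Takemura (2000), they also treated cones satisfying a piecewise smoothness condition. Brandwein and Strawderman (2012) review this theory. It relies on the Stein effect, and so on homogeneity of the restriction, on a dimension of at least three, and on exact symmetry.

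The simplest case left untouched is $K=[0,\infty)$, where (1) reduces to $X_+=\max(X,0)$. For normal errors with known variance, Shao and Strawderman (1996) constructed estimators dominating $X_+$. Our results show that one estimator dominates $X_+$ for all spherical errors if and only if $k\ge2$. Thus the truncated sample mean admits such an improvement with three observations, but not with two.

For other restrictions, Charras and van Eeden (1991) gave general conditions for the inadmissibility of estimators that take boundary values. Marchand and Perron (2001, 2005) and Marchand et al. (2008) improved on the maximum likelihood estimator for balls and intervals in normal and spherical models. Jafari Jozani et al. (2012) treated a half-line with unknown scale, with the unrestricted equivariant estimator as benchmark. We borrow two ideas from this literature: moving boundary estimates inward, as Charras and van Eeden do, and adding a small perturbation of varying sign, as Shao and Strawderman do. The new task is to make one perturbation work for all scales and all laws in a large class.

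Section 2 defines that class. Section 3 proves a general domination theorem, which needs neither convexity nor symmetry. Section 4 deduces the classification of closed convex sets and, for cones containing no plane, the improvement on (1). Examples are given in Sect. 5 and comments in Sect. 6. The impossibility proofs are in the Appendix.

## 2 On a class of error distributions without symmetry

Fix $\Gamma\ge1$. A law on $\mathbb R^n$ is of *type I* if it is carried by a sphere $\{\|z\|=R\}$, $R>0$, and its density with respect to the uniform law takes values in $[c,\Gamma c]$ for some $c>0$. These laws form a density ratio class of the kind used for priors by DeRobertis and Hartigan (1981).

A law is of *type II* if it has a finite second moment and a Lebesgue density $\exp(-V)$, where $V:\mathbb R^n\to\mathbb R$ is locally Lipschitz and, for some positive measurable function $\ell$ on $(0,\infty)$,

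$$
\begin{gathered}
\ell(\|z\|)\le z^{\mathrm T}\nabla V(z)\le\|z\|\,\|\nabla V(z)\|\le\Gamma\ell(\|z\|)\quad\text{a.e.},\\
\ell(t')\le\Gamma\ell(t)\quad\text{whenever }1/2\le t'/t\le2 .
\end{gathered}\tag{2}
$$

Let $\mathcal P_\Gamma$ consist of all mixtures of laws of types I and II that have a finite second moment. This class is invariant under orthogonal transformations and changes of scale. Membership can therefore be checked before a linear model is put in canonical form.

For $\Gamma=1$ there are no laws of type II, since (2) would make $\nabla V$ unbounded near $0$. Hence $\mathcal P_1$ is the class of spherically symmetric laws with finite second moment and no atom at $0$. Such an atom would be harmless, because our corrections vanish when $U=0$.

Direct differentiation shows that the following laws are of type II.

- Laws with $\nabla V(0)=0$ and $aI\preceq\nabla^2V\preceq\Gamma aI$ for some $a>0$, if $\Gamma\ge4$. Take $\ell(t)=at^2$. This includes every $N(0,\Sigma)$ for which $\Sigma$ has condition number at most $\Gamma$.
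- Independent, possibly asymmetric, Laplace errors with mode $0$ and all left and right scale parameters in $[a,b]$, if $\Gamma\ge\max(2,\sqrt n\,b/a)$. Take $\ell(t)=t/b$.
- Independent standard logistic errors, if $\Gamma\ge\max(4,\sqrt n)$. Take $\ell(t)=t\tanh(t/2)$.

To handle type I laws we use the function

$$\Phi(t)=\max(t,\Gamma t).$$

It is increasing and subadditive. It satisfies $\Phi(a-b)\le\Gamma a-b$ for $a,b\ge0$, and $qt\le c\,\Phi(t)$ whenever $q\in[c,\Gamma c]$.

## 3 A boundary correction and its risk

In this section $K$ need not be convex, and $\delta_0(X,U)$ is a general estimator. For later use we allow the error to have further coordinates, which the estimators ignore. Thus $Z=(X-\theta,U,U')\in\mathbb R^n$ with $n\ge p+k$. We make three assumptions.

**(A)** We have $0\in K$. There are a unit vector $e$ and $D\in(0,\infty]$ such that $e^{\mathrm T}\theta\ge0$ and $\|\theta\|\le D$ for all $\theta\in K$.

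**(B)** For all $(x,u)$, $x^{\mathrm T}\delta_0(x,u)\le2\|x\|^2$.

**(C)** There are $b_0,b_1\in\mathbb R^p$ and $\lambda_0>0$ such that, for all $u$ and all real $r$ with $0<r\le D/2$,

$$
\begin{aligned}
e^{\mathrm T}\delta_0(x,u)&\le2\|x-rb_0\|&&\text{if }\|x-rb_0\|\le\lambda_0r,\\
e^{\mathrm T}\delta_0(x,u)&\ge r-2\|x-rb_1\|&&\text{if }\|x-rb_1\|\le\lambda_0r .
\end{aligned}
$$

Define the constants

$$
L=1+\max_j\|b_j\|,\quad C_0=3^p4^{k+2},\quad\Lambda=\Gamma C_0,\quad\lambda=\min\Big(\lambda_0,\frac1{56\Lambda^2}\Big),\quad\gamma=\frac1{7\Gamma}.
$$

Let $0<\varepsilon\le\gamma/(5L)$ and $B=\varepsilon^{p+5/2}$. We use the following functions of $s=\|u\|$:

$$
\sigma=\min(s,2D),\qquad r=\varepsilon\sigma,\qquad
\omega=\begin{cases}1,&D=\infty,\\ \sigma/(2D),&D<\infty,\end{cases}\qquad
\chi=\omega\,(\sigma/s)^{p+2}.
$$

When $D=\infty$, these are simply $\sigma=s$, $r=\varepsilon s$ and $\omega=\chi=1$. Put

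$$A_j=\{\|x-rb_j\|\le\lambda r\}\quad(j=0,1),\qquad A_2=\{\|x\|\le\gamma s\}.$$

Our estimator is

$$
\delta=\delta_0+\lambda\omega r\big(\mathbb 1_{A_0}-\Lambda^{-1}\mathbb 1_{A_1}\big)e+B\chi\,\mathbb 1_{A_2}\,x, \tag{3}
$$

with $\delta=\delta_0$ when $u=0$.

The first correction reduces the risk when the two small balls $A_0$ and $A_1$ receive comparable probability. The second pushes the estimate away from the origin, and it gains in the situations where that comparability fails. The size of $B$ lets each correction pay for the other.

Throughout this section, $c$ and $C$ denote positive constants that depend only on $n,p,k,\Gamma,L,\lambda_0$ and may change from line to line. "Small $\varepsilon$" means below a threshold of the same kind. Write

$$\Delta=\|\delta-\theta\|^2-\|\delta_0-\theta\|^2,\qquad\kappa=e^{\mathrm T}\theta\ge0,$$

and set

$$
\begin{aligned}
T&=\lambda\omega r\big\{(7\Gamma\lambda r-2\kappa)\mathbb 1_{A_0}+\Lambda^{-1}(2\Gamma\kappa-r)\mathbb 1_{A_1}\big\},\\
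T'&=B\chi\,\big(7\|x\|^2-2x^{\mathrm T}\theta\big)\mathbb 1_{A_2}.
\end{aligned}
$$

**Lemma 1** *Assume (A)–(C) and let $\theta\in K$.*

*(a) We have $\Delta\le T+T'$ and $\Phi(\Delta)\le T+\Phi(T')$. Moreover $\|x\|\le Lr$ on $A_0\cup A_1$, and $T\le\omega r(r+\kappa)\mathbb 1_{A_0\cup A_1}$.*

*(b) Let $\mu$ be a measure and $r_0>0$ a number such that $r_0/2\le r\le2r_0$ holds $\mu$-a.e. on $A_0\cup A_1$. Suppose the integrals $I_j=\int_{A_j}\omega r\,d\mu$ are positive and finite, with $C_0^{-1}\le I_0/I_1\le C_0$. Then*

$$\int T\,d\mu\le-\frac{\lambda r_0I_1}{4\Lambda}.$$

*Proof* (a) Write $\delta-\delta_0=g_0+g_1+g_2$, where $g_j$ is the term of (3) containing $\mathbb 1_{A_j}$. Then $\Delta\le\Delta_0+\Delta_1+\Delta_2$, where $\Delta_j=3\|g_j\|^2+2g_j^{\mathrm T}(\delta_0-\theta)$. Since $r\le D/2$, $\omega\le1$ and $7\lambda\le1$, condition (C) gives

$$
\Delta_0\le\lambda\omega r(7\lambda r-2\kappa)\mathbb 1_{A_0},\qquad
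\Delta_1\le\lambda\omega r\Lambda^{-1}(2\kappa-r)\mathbb 1_{A_1}.
$$

Hence $\Delta_0+\Delta_1\le\Phi(\Delta_0)+\Phi(\Delta_1)\le T$. Condition (B) and $B\chi\le1$ give $\Delta_2\le T'$. The remaining claims follow from $\lambda\le1$, $7\Gamma\lambda^2\le1$ and $2\Gamma\lambda\le\Lambda$.

(b) We have

$$\lambda^{-1}\int T\,d\mu\le(14\Gamma\lambda r_0-2\kappa)I_0+\Lambda^{-1}(2\Gamma\kappa-r_0/2)I_1 .$$

The coefficient of $\kappa$ is $2(I_1/C_0-I_0)\le0$. The other terms sum to at most $r_0I_1\{14\lambda\Lambda-1/(2\Lambda)\}\le-r_0I_1/(4\Lambda)$. □

We first evaluate the correction on spheres.

**Lemma 2** *Assume (A)–(C), and that $D<\infty$ or $p+k\ge3$. Let $\varepsilon$ be small. If $\theta\in K$ and $(X-\theta,U)$ is uniform on the sphere of radius $R>0$ in $\mathbb R^{p+k}$, then $E\Phi(\Delta)\le0$. The inequality is strict if $\|\theta\|\le R$.*

*Proof* On the sphere, $s=(R^2-\|x-\theta\|^2)^{1/2}$, and $X$ has density proportional to $s^{k-2}$ on the ball $\|x-\theta\|<R$. All integrals below are restricted to this ball. Put

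$$\tau=R^2-\|\theta\|^2,\qquad h=\sqrt{\tau_+},\qquad H(t)=\chi(t)t^{p+k}=\omega(t)\sigma(t)^{p+2}t^{k-2}.$$

The identity $2x^{\mathrm T}\theta=s^2+\|x\|^2-\tau$ and the bound $6\gamma^2\le1/2$ give $T'\le B\chi(h^2-s^2/2)\mathbb 1_{A_2}$. By Lemma 1(a), it suffices to determine the sign of $N+F$, where

$$N=\int Ts^{k-2}dx,\qquad F=B\int_{A_2}\chi\,(\Gamma h^2-s^2/2)\,s^{k-2}dx .$$

We shall use the inequality

$$\big|R^2-\|x-\theta\|^2-\tau\big|\le\|x\|\big(\|\theta\|+\|x-\theta\|\big)\le3R\|x\|, \tag{4}$$

which holds if $\|x\|\le R$ and at least one of $\|\theta\|$, $\|x-\theta\|$ is at most $R$.

*Step 1.* Let $M=6L^2/\lambda$. We claim that

$$N\le-c\,\varepsilon^{p+2}H(h)\qquad\text{if }h\ge M\varepsilon R. \tag{5}$$

In this case $\|\theta\|<R$ and $\tau=h^2$. On $A_0\cup A_1$ we have $\|x\|\le L\varepsilon s$, so (4) gives

$$|s-h|\le3L\varepsilon R\le\lambda h/(2L).$$

Again by (4), every $x$ with $\|x\|\le L\varepsilon h$ lies in the ball and satisfies the same bound. Put $r_0=\varepsilon\sigma(h)$. For both kinds of points, $|r-r_0|\le\lambda r_0/(2L)$. The triangle inequality then yields

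$$\{\|x-r_0b_j\|\le\lambda r_0/2\}\subset A_j\subset\{\|x-r_0b_j\|\le3\lambda r_0/2\},\qquad j=0,1 .$$

On $A_j$, the function $\omega rs^{k-2}$ is within a factor $2^{k+2}$ of $\omega(h)r_0h^{k-2}$. Thus Lemma 1(b) applies to $d\mu=s^{k-2}dx$, and $I_1\ge c\,\omega(h)r_0^{p+1}h^{k-2}$. This proves (5).

*Step 2.* Let $\nu=\gamma^2/16$, and suppose $\big|\|\theta\|-R\big|\le\nu R$. Then $R\le2D$, so $\sigma=s$ and $\chi=\omega$ on the sphere. Consider the ball with centre $4\nu R\theta/\|\theta\|$ and radius $\nu R$. Its points satisfy $\|x-\theta\|\le(1-2\nu)R$. Hence they satisfy $s\ge\gamma R/3$ and $\|x\|\le5\nu R\le\gamma s$, and so belong to $A_2$. It follows that

$$\int_{A_2}\chi s^k\,dx\ge cH(R).$$

Also $\int\chi s^{k-2}dx\le\omega(R)\int s^{k-2}dx=CH(R)/R^2$. We can therefore fix a constant $\eta\in(0,\sqrt\nu\,]$, independent of $\varepsilon$, such that

$$F\le-cBH(R)\qquad\text{if }\big|\|\theta\|-R\big|\le\nu R\text{ and }h\le\eta R. \tag{6}$$

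*Step 3.* Take $\varepsilon$ so small that $2M\varepsilon\le\eta$ and $L\varepsilon<\nu$. There are three cases.

(i) Suppose $\|\theta\|>(1+\nu)R$. Then $h=0$, so $F\le0$. Also $\|x\|\ge\nu R>Lr$ throughout the ball, so $N=0$.

(ii) Suppose $\|\theta\|\le(1+\nu)R$ and $h\le\eta R$. Then $\|\theta\|\ge(1-\nu)R$, so (6) applies. If $h\ge M\varepsilon R$, then $N\le0$ by (5). Otherwise, on $A_0\cup A_1$, (4) gives $s^2\le h^2+3L\varepsilon Rs$. Hence $s\le s_*:=2M\varepsilon R$ and $\|x\|\le L\varepsilon s_*$ there. Let $m=0$ if $D=\infty$ and $m=1$ otherwise. Since $T\le3R\omega\varepsilon s$ and $k\ge1$,

$$
N\le CR\varepsilon\,\omega(s_*)s_*^{k-1}(\varepsilon s_*)^p\le C\varepsilon^{2p+k+m}H(R)\le C\varepsilon^{p+3}H(R).
$$

The last inequality uses $p+k+m\ge3$, which is our hypothesis. Thus, for small $\varepsilon$,

$$N+F\le(C\varepsilon^{p+3}-c\varepsilon^{p+5/2})H(R)<0 .$$

(iii) Suppose $h>\eta R$. Then $H(h)\ge cH(R)$ and (5) applies. On $A_2$, (4) gives $h^2\le s^2+3\gamma Rs\le2Rs$. So $\eta^2R/2\le s\le R$ and $\chi(s)\le C\chi(R)$ there, whence $F\le CBH(R)$. Thus, for small $\varepsilon$,

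$$N+F\le(C\varepsilon^{p+5/2}-c\varepsilon^{p+2})H(R)<0 .\qquad\square$$

For laws of type II, the equation of the sphere is replaced by two integrations by parts in the manner of Stein (1981).

**Lemma 3** *Assume (A)–(C), and let $\varepsilon$ be small. If $Z$ has a law of type II, then $E\Delta<0$ for every $\theta\in K$.*

*Proof* Write $w=(u,u')$, $y=(x,w)$ and $z=(x-\theta,w)$. Let $f=\exp(-V)$ and $W=z^{\mathrm T}\nabla V(z)$, which is positive a.e. Null sets, including $\{u=0\}$, are ignored.

*Step 1.* The function $\varphi(y)=\chi(s)(\gamma^2s^2-\|x\|^2)_+$ is locally Lipschitz and satisfies

$$
0\le\varphi\le s^2,\qquad\|\nabla\varphi\|\le Cs,\qquad\nabla_x\varphi=-2\chi\mathbb 1_{A_2}x,\qquad y^{\mathrm T}\nabla\varphi\le3\varphi .
$$

The last inequality follows from $s\chi'\le\chi$. Integrating the divergence of $\varphi fz$ gives

$$E[\varphi W]=E[n\varphi+z^{\mathrm T}\nabla\varphi]\le(n+3)E\varphi+2E[\chi\mathbb 1_{A_2}x^{\mathrm T}\theta].$$

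To justify the equality, insert smooth radial cutoffs that increase to $1$. Monotone convergence applies on the left. Dominated convergence applies on the right, since $E\|Z\|^2<\infty$. In particular $0<E[\varphi W]<\infty$.

On $A_2$, (2) gives $\|x\|\,\|\nabla V\|\le\gamma\Gamma W$. We may therefore integrate the divergence of $\varphi f\cdot(x,0)$ as well, obtaining

$$2E[\chi\mathbb 1_{A_2}\|x\|^2]=E[\varphi(p-x^{\mathrm T}\nabla_xV)]\le E[\varphi(p+W/7)].$$

With $C_1=7p/2+n+3$, the two relations give

$$
ET'\le B\,E[\varphi(C_1-W/2)]\le BC_1E[\varphi\mathbb 1_{\{W\le4C_1\}}]-\frac B4E[\varphi W]. \tag{7}
$$

*Step 2.* For fixed $w$, put

$$\rho=(\|\theta\|^2+\|w\|^2)^{1/2},\qquad G=\sigma\ell(\rho)/\rho .$$

On $A_2$ we have $\big|\|z\|-\rho\big|\le\gamma\rho$. On the larger region $\rho/2<\|z\|<2\rho$, (2) gives

$$W\ge\ell(\rho)/\Gamma,\qquad\|\nabla V\|\le2\Gamma^2\ell(\rho)/\rho. \tag{8}$$

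Call $w$ *regular* if $G\le\varepsilon^{-1/2}$. For regular $w$, the oscillation of $V$ over $\|x\|\le Lr$ is at most $4L\Gamma^2\varepsilon^{1/2}$, which is at most $\log2$ for small $\varepsilon$. The sections of $A_0$ and $A_1$ at $w$ are balls of equal radius. Hence Lemma 1(b) gives

$$\int Tf(x-\theta,w)\,dx\le-c\,\varepsilon^{p+2}\omega\sigma^{p+2}f(-\theta,w). \tag{9}$$

Now suppose the section at $w$ contributes to $E[\varphi\mathbb 1_{\{W\le4C_1\}}]$. By (8), $G\le\ell(\rho)\le4C_1\Gamma$. So $w$ is regular for small $\varepsilon$, and the oscillation of $V$ over $\|x\|\le\gamma s$ is at most $C$. Therefore

$$BC_1\int\varphi f(x-\theta,w)\,dx\le CB\,\omega\sigma^{p+2}f(-\theta,w).$$

Since $B=\varepsilon^{p+5/2}$, this is absorbed by (9) for small $\varepsilon$. Let $\Omega$ be the part of $A_0\cup A_1$ on which $w$ is not regular. Lemma 1(a) and (7) now give

$$E\Delta\le E[T\mathbb 1_\Omega]-\frac B4E[\varphi W]. \tag{10}$$

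*Step 3.* We move each point of $\Omega$ toward the mode. Let

$$t=\frac{\gamma s}{4\rho}\le\frac1{28},\qquad\tilde y=y-tz,\qquad\tilde z=(1-t)z .$$

The number $t$ depends only on $w$, and $w^{\mathrm T}\nabla t=t\|\theta\|^2/\rho^2\in[0,t]$. Thus $w\mapsto(1-t)w$ preserves each ray from the origin and has derivative at least $1-2t$ along it. Consequently $y\mapsto\tilde y$ is injective, with Jacobian at least $2^{-n}$.

Let $y\in\Omega$ and $J=s\ell(\rho)/\rho=Gs/\sigma$. Then $J>\varepsilon^{-1/2}$ and $s/\sigma\le J$. We have $\tilde s=(1-t)s$ and

$$\|\tilde x\|\le L\varepsilon s+\gamma s/4\le\gamma\tilde s/2 .$$

The segment from $z$ to $\tilde z$ lies in the region where (8) holds. It follows that

$$
V(z)-V(\tilde z)\ge t\ell(\rho)/\Gamma=cJ,\qquad
\varphi(\tilde y)W(\tilde z)\ge c\chi s^2\ell(\rho)\ge c\,\omega\sigma\rho\,J^{-p}.
$$

Lemma 1(a) gives $T\le2\omega\sigma\rho$, so

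$$T(y)f(z)\le CJ^p\exp(-cJ)\,\varphi(\tilde y)W(\tilde z)f(\tilde z).$$

A change of variables yields $E[T\mathbb 1_\Omega]\le C\exp(-c\varepsilon^{-1/2})E[\varphi W]$. For small $\varepsilon$ the factor on the right is less than $B/8$, and (10) completes the proof. □

The two lemmas combine to give the main result of this section.

**Theorem 1** *Let $\Gamma\ge1$. Assume (A)–(C), and that $D<\infty$ or $p+k\ge3$. There is $\varepsilon_0>0$, depending only on $n,p,k,\Gamma,L,\lambda_0$, such that for $0<\varepsilon\le\varepsilon_0$ the estimator (3) improves on $\delta_0$ over $\mathcal P_\Gamma$. For each law in $\mathcal P_\Gamma$ under which $\delta_0$ has finite risk, the improvement is strict at $\theta=0$. It is strict at every $\theta\in K$ if the law also has unbounded support.*

*Proof* Since $\|\delta-\delta_0\|\le C\|U\|$, the variable $\Delta$ is integrable when $\delta_0$ has finite risk. We may therefore argue separately for the components of the mixture. Components of type II are covered by Lemma 3.

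If $Z$ is uniform on a sphere of radius $R$ in $\mathbb R^n$, the law of $(X-\theta,U)$ is a mixture of uniform laws on spheres in $\mathbb R^{p+k}$. Lemma 2 gives $E\Phi(\Delta)\le0$, with strict inequality if $R>\|\theta\|$. A type I density $q$ satisfies $q\Delta\le c\,\Phi(\Delta)$ for some $c>0$. Hence $E\Delta\le0$ under every type I law, strictly if $R>\|\theta\|$.

Finally, a mixture with unbounded support gives positive weight to components of type II or to components of type I with $R>\|\theta\|$. □

## 4 Improved estimation when θ is restricted to a closed convex set

We return to $Z=(X-\theta,U)$. Since $\|P_KX-\theta\|\le\|X-\theta\|$, the projection has finite risk throughout $\mathcal P_\Gamma$. See Rockafellar (1970) for the standard facts on recession cones and faces used below.

**Theorem 2** *Let $K\subset\mathbb R^p$ be nonempty, closed and convex, and let $k\ge1$ and $\Gamma\ge1$. An estimator improving on $P_KX$ over $\mathcal P_\Gamma$ exists if and only if none of the following holds:*

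*(i) $K$ is an affine subspace of dimension at most two;*

*(ii) $K$ is an affine subspace and $\Gamma>1$;*

*(iii) $p=k=1$ and $K$ is a half-line.*

*When such an estimator exists, it can be chosen with values in $K$. In cases (i)–(iii), an estimator whose risk is at most that of $P_KX$, for all $\theta\in K$ and all laws in $\mathcal P_\Gamma$, equals $P_KX$ Lebesgue almost everywhere.*

*Proof* The last assertion is proved in Lemmas 4 and 5 of the Appendix. It excludes strict improvement under the standard normal law, which proves necessity.

For sufficiency, note first that projecting an estimator onto $K$ never increases its loss. Write $K=S+K_0$, where $S$ is the lineality space of $K$ and $K_0=K\cap S^\perp$ contains no line.

*Case 1: $K_0$ is unbounded.* Its recession cone is closed, pointed and nonzero, and so has a compact convex base not containing $0$. Let $v_0$ be the point of this base nearest to $0$, and put $e=v_0/\|v_0\|$. Every $v$ in the base satisfies $v_0^{\mathrm T}v\ge\|v_0\|^2$. Hence the sublevel sets of $\theta\mapsto e^{\mathrm T}\theta$ in $K_0$ have no nonzero recession direction. They are therefore compact, and the minimum is attained.

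Translate a minimizer to the origin. Then (A) holds with $D=\infty$, and $re\in K$ for all $r\ge0$. The map $P_K$ is 1-Lipschitz and fixes these points. So (B) and (C) hold with $b_0=0$, $b_1=e$ and $\lambda_0=1$. As (iii) is excluded, $p+k\ge3$, and Theorem 1 applies.

*Case 2: $K_0$ is bounded, with diameter $D>0$.* Translate so that $0$ and $De$ are the endpoints of a diameter. For $\theta\in K_0$ we have $\|\theta\|\le D$, and $\|\theta-De\|\le D$ implies $e^{\mathrm T}\theta\ge0$. Thus $K_0$ and $P_{K_0}$ satisfy (A)–(C) in the space $S^\perp$, again with $b_0=0$, $b_1=e$ and $\lambda_0=1$.

Apply Theorem 1 to $(P_{S^\perp}X,U)$, with the ignored coordinates $U'=P_S(X-\theta)$, and add $P_SX$ to the resulting estimator. Since $P_KX=P_SX+P_{K_0}P_{S^\perp}X$ and the loss splits orthogonally, this improves on $P_KX$.

*Case 3: $K_0$ is a point.* Then $K$ is affine, so $\Gamma=1$ and $d=\dim K\ge3$. Translate $K$ to a subspace. Multiplying $P_KX$ by $1-(d-2)\|U\|^2/\{(k+2)\|P_KX\|^2\}$ lowers the risk by

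$$\Big(\frac{d-2}{k+2}\Big)^2E\frac{\|U\|^4}{\|P_KX\|^2}>0$$

under every law in $\mathcal P_1$ (Cellier and Fourdrinier 1995; FSW, Sect. 2). □

Theorem 1 also applies to estimators that already shrink.

**Corollary 1** *Let $\mathcal C\ne\mathbb R^p$ be a polyhedral cone with nonempty interior and lineality space $S$, and let $p+k\ge3$. Let $\delta_0=\beta(X,U)P_{\mathcal C}X$, where $\beta\le1$ is measurable. Suppose there is a face $\mathcal F\ne S$ such that $\beta=1$ whenever $P_{\mathcal C}X$ lies in the relative interior of $\mathcal F$. Then, for each $\Gamma\ge1$, an estimator with values in $\mathcal C$ improves on $\delta_0$ over $\mathcal P_\Gamma$.*

*If $\dim S\le1$, this applies to every estimator (1) and to its positive-part version.*

*Proof* Write $\mathcal C=\{x:a_i^{\mathrm T}x\le0\text{ for all }i\}$, and let $e$ be the unit vector in the direction of $-\sum_i a_i$. Then $e^{\mathrm T}\theta\ge0$ on $\mathcal C$, with equality exactly on $S$. So (A) holds with $D=\infty$. Condition (B) follows from $x^{\mathrm T}\delta_0=\beta\|P_{\mathcal C}x\|^2\le\|x\|^2$.

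For a face $\mathcal G$, let $\mathcal D_{\mathcal G}$ be the set of points that project into its relative interior. It is the sum of that relative interior and the normal cone of $\mathcal G$, which spans $\mathcal G^\perp$. Hence it is a cone with nonempty interior. Choose $b_0$ in the interior of $\mathcal D_S$. Choose $b_1$ in the interior of $\mathcal D_{\mathcal F}$, scaled so that $e^{\mathrm T}P_{\mathcal C}b_1=1$. Take $\lambda_0$ so that the closed balls of radius $\lambda_0$ about $b_0$ and $b_1$ stay in these cones.

On $\mathcal D_S$ we have $e^{\mathrm T}\delta_0=0$. On $\mathcal D_{\mathcal F}$ we have $e^{\mathrm T}\delta_0=e^{\mathrm T}P_{\mathcal C}x\ge r-\|x-rb_1\|$. This proves (C). Apply Theorem 1 and project onto $\mathcal C$.

If $\dim S\le1$, take a face $\mathcal F$ of dimension $\dim S+1\le2$. The factor in (1) equals $1$ on this face. □

## 5 Examples of improved estimation under restrictions

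*Example 1 (The orthant)* Let $K=\mathbb R_+^p$, $p+k\ge3$ and $e=p^{-1/2}(1,\dots,1)^{\mathrm T}$. With $r=\varepsilon\|U\|$ and $\varepsilon$ small, the estimator

$$
X_++\lambda r\Big(\mathbb 1_{\{\|X\|\le\lambda r\}}-\Lambda^{-1}\mathbb 1_{\{\|X-re\|\le\lambda r\}}\Big)e+\varepsilon^{p+5/2}X\,\mathbb 1_{\{\|X\|\le\gamma\|U\|\}}
$$

improves on $X_+$ over $\mathcal P_\Gamma$. This includes $p=1$ and $p=2$, where (1) equals $X_+$. To improve on (1) itself, use (3) with $b_0=-(1,\dots,1)^{\mathrm T}$, $b_1=(\sqrt p,-1,\dots,-1)^{\mathrm T}$ and $\lambda_0=1/2$.

*Example 2 (Simple order)* For $p\ge2$, the cone $\{\theta_1\le\dots\le\theta_p\}$ has a lineality space of dimension one. Hence isotonic regression, its shrinkage versions (1) and their positive parts can each be improved over $\mathcal P_\Gamma$.

*Example 3 (Bounded restrictions)* Theorem 2 gives an improvement for every compact convex set with more than one point, for all $p,k\ge1$. This covers intervals, boxes, simplices, and Euclidean and $\ell_1$ balls. The set need not be small relative to the errors, and $\varepsilon_0$ depends only on $p$, $k$ and $\Gamma$.

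*Example 4 (Nonconvex restrictions)* Let $K$ be compact, with more than one point, and star-shaped about a point $a$. Let $\delta_0(x)$ be a measurable choice of nearest point in $K$. Place the origin at a point of $K$ farthest from $a$, and take $e=a/\|a\|$ and $D=2\|a\|$. Then (A) holds and $re\in K$ for $0\le r\le D/2$. Since $\|\delta_0(x)-b\|\le2\|x-b\|$ for every $b\in K$, conditions (B) and (C) hold with $b_0=0$, $b_1=e$ and $\lambda_0=1$. So (3) improves on least squares over $\mathcal P_\Gamma$ here too.

## 6 Extensions and comments

Theorem 2 separates two sources of improvement. The Stein effect is the only one available on a subspace, and it is lost over $\mathcal P_\Gamma$ for every $\Gamma>1$. The gain from a boundary persists for every finite $\Gamma$, outside the exceptional case (iii).

The estimators (1) do not have this stability. Suppose $p\ge3$ and $\psi_{\mathcal C}\not\equiv0$. Let $\theta=t\theta_0$, with $\theta_0$ a unit vector interior to $\mathcal C$. As $t\to\infty$, $t$ times the loss difference between (1) and $P_{\mathcal C}X$ converges, uniformly on $\|Z\|=1$, to a negative multiple of $\|U\|^2\theta_0^{\mathrm T}(X-\theta)$. For any $\Gamma>1$, this limit has positive mean under the type I law that gives relative weight $\Gamma$ to $\{\theta_0^{\mathrm T}(X-\theta)<0\}$.

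FSW end by suggesting an extension to general elliptical errors. Theorem 2 covers all mixtures, with finite second moment, of centred normal laws whose unknown covariance matrices satisfy a known bound on the condition number. We have not treated all elliptical laws.

Our results settle when domination is possible, but the gain they guarantee is very small. We have not optimized the constants or evaluated $\varepsilon_0$ numerically, and the estimator depends on $\Gamma$. Under spherical symmetry, Corollary 1 keeps the whole gain of (1) and adds to it. The largest gain attainable uniformly over $\mathcal P_\Gamma$ remains to be determined.

## 7 Appendix

In both lemmas, $\delta=P_KX+g$ is a Borel estimator whose risk is at most that of $P_KX$ for all $\theta\in K$ and all laws in $\mathcal P_\Gamma$. For any such law carried by $\{\|z\|\le R\}$, the triangle inequality gives

$$E_\theta\|g\|^2\le4R^2\qquad(\theta\in K). \tag{11}$$

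The proofs integrate the risk difference against slowly varying weights, following Blyth (1951).

**Lemma 4** *If $K$ is affine, and $\dim K\le2$ or $\Gamma>1$, then $g=0$ almost everywhere.*

*Proof* Take $K$ to be a subspace. The case $K=\{0\}$ is immediate.

Suppose $\dim K\in\{1,2\}$, and let $Z$ be standard normal. If $g\ne0$ on a set of positive measure, strict convexity shows that $P_KX+g/2$ has strictly smaller risk than $P_KX$. Project it onto $K$ and condition on the sufficient statistic $P_KX$. The result contradicts the admissibility of the usual estimator of a normal mean in dimensions one and two (Blyth 1951; Stein 1956).

Now suppose $\Gamma>1$. Write the data as $(y,w)$, where $y=P_KX$ and $w$ collects the other coordinates. Let the error $(\zeta,w)$, with $\zeta=y-\theta$, be uniform on the ball of radius $R$. The loss difference is $\Delta=\|g\|^2+2g^{\mathrm T}\zeta$. For fixed $\theta$, multiplying this law by $\Gamma$ on $\{\Delta>0\}$ and renormalizing gives a member of $\mathcal P_\Gamma$. Hence $E_\theta\Phi(\Delta)\le0$ for every $\theta\in K$.

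Integrate over $K$ against $\pi(\theta)=\Gamma^{-\|\theta\|/(2R)}$. By (11), Fubini's theorem applies and gives

$$0\ge E\int_K\pi(y-\zeta)\,\Phi\big(\|g(y,w)\|^2+2g(y,w)^{\mathrm T}\zeta\big)\,dy .$$

Pair $\zeta$ with $-\zeta$, labelled so that $b=2g^{\mathrm T}\zeta\ge0$. The weights $\pi_1=\pi(y-\zeta)$ and $\pi_2=\pi(y+\zeta)$ satisfy $\Gamma\pi_1\ge\pi_2$. Therefore

$$\pi_1\Phi(\|g\|^2+b)+\pi_2\Phi(\|g\|^2-b)\ge2\pi_2\|g\|^2 .$$

It follows that $g=0$ a.e. on $\{\|w\|<R\}$. Let $R\to\infty$. □

**Lemma 5** *If $p=k=1$ and $K$ is a half-line, then $g=0$ almost everywhere.*

*Proof* Take $K=[0,\infty)$. Under the uniform law on the circle with centre $(\theta,0)$ and radius $R$, put

$$Q(\theta,R)=Eg^2,\qquad J(\theta,R)=E[g\,(X_+-\theta)].$$

Then $Q+2J\le0$ and $Q\le4R^2$. In particular, $g$ is locally square integrable in the plane. Let $A(\theta,R)$ be $(2\pi)^{-1}$ times the integral of $g$ over the disc bounded by this circle.

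We first show that $A(R,R)\ge0$. For $\theta\ge R$, with $v=(R^2-u^2)^{1/2}$,

$$J(\theta,R)=\frac1{2\pi}\int_{-R}^R\{g(\theta+v,u)-g(\theta-v,u)\}\,du .$$

Integration in $\theta$ gives

$$A(\theta,R)-A(R,R)=\int_R^\theta J(t,R)\,dt\le-\frac12\int_R^\theta Q(t,R)\,dt. \tag{12}$$

Similarly,

$$Q(t,R)=\frac1{2\pi}\int_{-R}^R\{g^2(t+v,u)+g^2(t-v,u)\}\frac{du}v .$$

Since $v\le R$, the Cauchy–Schwarz inequality gives, for $\theta\ge3R$,

$$A(\theta,R)^2\le\frac{R^3}2\int_{\theta-2R}^{\theta+2R}Q(t,R)\,dt. \tag{13}$$

Thus $A(\theta,R)$ stays bounded as $\theta\to\infty$. By (12), $Q(\cdot,R)$ is integrable on $[R,\infty)$. Then (13) shows that $A(\theta,R)\to0$, and (12) gives $A(R,R)\ge0$.

As $J(R,R)\le0$, we obtain

$$Q(0,R)\le-2J(0,R)-\frac12J(R,R)+\frac3{2R}A(R,R). \tag{14}$$

Define $G$ by $g(\rho\cos\alpha,\rho\sin\alpha)=\rho\,G(\log\rho,\alpha)$, and write $t=\log R$ and $q=\cos\alpha$. The circle with centre $(R,0)$ and radius $R$ has polar equation $\rho=2Rq$, and its central angle is $2\alpha$. Hence

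$$
\begin{aligned}
2\pi R^{-2}Q(0,R)&=\int_{-\pi}^{\pi}G(t,\alpha)^2\,d\alpha,\\
2\pi R^{-2}J(0,R)&=\int_{-\pi/2}^{\pi/2}q\,G(t,\alpha)\,d\alpha,\\
2\pi R^{-2}J(R,R)&=\int_{-\pi/2}^{\pi/2}4q(2q^2-1)\,G(t+\log2q,\alpha)\,d\alpha,\\
2\pi R^{-3}A(R,R)&=\int_{-\pi/2}^{\pi/2}\int_0^{2q}y^2\,G(t+\log y,\alpha)\,dy\,d\alpha .
\end{aligned}
$$

For $0<a\le1/2$, let $W_a(t)=\exp(-a|t|)$ and

$$I_a=\int_{\mathbb R}\int_{-\pi}^\pi W_a(t)\,G(t,\alpha)^2\,d\alpha\,dt,$$

which is finite by (11). For $0<y\le2$,

$$
y\,|W_a(t-\log y)-W_a(t)|\le aW_a(t)\,y|\log y|\exp(|\log y|/2)\le CaW_a(t), \tag{15}
$$

where $C$ now denotes an absolute constant.

Multiply (14) by $2\pi R^{-2}W_a(t)$ and integrate over $t$. All the integrals converge absolutely, by (11) and (15). Shifting $t$ gives

$$I_a\le\int_{\mathbb R}\int_{-\pi/2}^{\pi/2}G(t,\alpha)\,b(t,\alpha)\,d\alpha\,dt,$$

where

$$b=-2qW_a(t)-2q(2q^2-1)W_a(t-\log2q)+\frac32\int_0^{2q}y^2W_a(t-\log y)\,dy .$$

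This expression would vanish for a constant weight, because $-2q-2q(2q^2-1)+4q^3=0$. So (15) gives $|b|\le CaW_a(t)$. Since $\int W_a=2/a$, the Cauchy–Schwarz inequality yields $I_a\le C(aI_a)^{1/2}$, and hence $I_a\le C^2a$. Letting $a\downarrow0$, monotone convergence shows that $G=0$ almost everywhere. □
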